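# A second moment proof of HDLSS consistency for the naive Bayes direction

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62H30, 62H20, 62E20

**Keywords:** Canonical correlations; Consistency; High Dimension Low Sample Size; Naive Bayes rule; Second moment method

**Abstract.** For two normal classes in a High Dimension Low Sample Size (HDLSS) setting, Tamatani, Koch and Naito prove that the eigenvector of the naive canonical correlation matrix and the naive Bayes direction are estimated consistently when the signal is strong enough. This paper obtains both statements from two expectations and one application of the Cauchy–Schwarz inequality. The expectations are calculated one variable at a time, so the proof needs no uniform control of the sample variances, no spectral decomposition and no limit theorem for quadratic forms. It yields a finite sample bound which holds for every correlation matrix and does not require $\log d=o(n)$. A short supplement determines the angle when consistency fails, and shows that the bound is asymptotically attained.

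## 1. Introduction

Suppose that a $d$-dimensional observation $X$ is to be assigned to one of two normal classes with means $\mu_1$, $\mu_0$ and common covariance matrix $\Sigma=(\sigma_{ij})$. Put $\alpha=\mu_1-\mu_0$ and $D=\operatorname{diag}\Sigma$. The naive Bayes rule decides by the sign of
$$
\delta_{NB}(X)=\Big(X-\tfrac12(\mu_1+\mu_0)\Big)^TD^{-1}\alpha .
$$
In practice $\alpha$ and $D$ are estimated from $n$ observations, and $n$ may be much smaller than $d$. One then asks whether the estimated direction is close to the true one.

Bickel and Levina [1] and Fan and Fan [2] study the error probability of this rule. Jung and Marron [6] assess estimated principal component directions by their angle with the population direction. Tamatani, Koch and Naito [8] apply that criterion to the vectors $D^{-1/2}\alpha$ and $D^{-1}\alpha$, which they derive from a canonical correlation matrix. Their main result, Theorems 1 and 4 of [8], is that both angles tend to zero if $d=o(nC_d)$, where $C_d$ is a lower bound for the squared length of the vector concerned. Tamatani, Naito and Koch [9] and Tamatani [7] treat more than two classes.

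The argument in [8] approximates the numerator and the denominator of the cosine separately. It first shows that all $d$ sample variances are accurate simultaneously, which calls for Bernstein's inequality and $\log d=o(n)$. For the first vector it then imports the expansions of a linear and a quadratic form from the appendix of [2]. For the second it derives analogous expansions by diagonalizing the correlation matrix, applying a law of large numbers, and bounding a cross term.

The purpose of the present paper is to remove all of these steps. A cosine cannot exceed one, so a lower bound in expectation is enough for consistency. Cauchy–Schwarz supplies such a bound from the *means* of the numerator and the squared denominator, and these means do not depend on the correlations.

The ingredients are classical. The Cauchy–Schwarz step is the usual second moment method. Huang, Tong and Zhao [5] use the independence of normal sample means and variances, with inverse chi-square moments, to correct the bias of diagonal discriminant scores. Girard [3] controls the angle of a thresholded rule through a coordinatewise mean squared error when $\Sigma$ is diagonal, and uses Cauchy–Schwarz to bound an expected cosine from above when $\Sigma$ is known. The contribution here is the lower bound (3) and the resulting proof of the theorem of [8].

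Section 2 fixes the notation. Section 3 states the consistency theorem, and Section 4 deals with the inconsistent regime. Section 5 compares the two arguments. All proofs are collected in the Appendix.

## 2. Naive canonical correlations

### 2.1. The population setting

Let $\pi_1\in(0,1)$ be the probability of class 1, and put $\rho=\pi_1(1-\pi_1)$. The naive canonical correlation matrix of [8] is the rank one matrix $\rho D^{-1/2}\alpha\alpha^TD^{-1/2}$. Its nonzero eigenvalue, the corresponding eigenvector and the naive Bayes direction are
$$
\tilde\lambda=\rho\,\alpha^TD^{-1}\alpha,\qquad
\tilde p=\frac{D^{-1/2}\alpha}{\|D^{-1/2}\alpha\|},\qquad
\tilde b_{NB}=\frac{D^{-1}\alpha}{\|D^{-1}\alpha\|}. \tag{1}
$$
The correlation matrix is $R=D^{-1/2}\Sigma D^{-1/2}$, and $\lambda_{\max}$ denotes a largest eigenvalue.

### 2.2. The empirical setting

Two conditions describe the data.

**Condition A.** The observations $X_{ki}\sim N_d(\mu_k,\Sigma)$, for $k=0,1$ and $i\le n_k$, are independent. Further, $\alpha\ne0$, every $\sigma_{jj}$ is positive, and $n_0,n_1\ge8$.

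**Condition B.** As $d\to\infty$, $n=n_0+n_1\to\infty$ and $n_0/n_1$ stays bounded away from $0$ and $\infty$.

In the convention of [8], the hypothesis $n_0/n_1=O(1)$ means convergence to a positive limit, so Condition B covers it. If the labels are random, we condition on them.

Let $\hat\mu_k$ and $\hat\Sigma_k$ be the sample mean and the unbiased sample covariance matrix of class $k$. Put
$$
\hat\alpha=\hat\mu_1-\hat\mu_0,\qquad
\hat D=\operatorname{diag}\tfrac12(\hat\Sigma_0+\hat\Sigma_1)=\operatorname{diag}(\hat\sigma_{11},\dots,\hat\sigma_{dd}),
$$
$$
m=\min(n_0,n_1)-1,\qquad \tau=\frac1{n_0}+\frac1{n_1}.
$$
Replacing $\alpha$, $D$, $\rho$ in (1) by $\hat\alpha$, $\hat D$, $n_0n_1/n^2$ gives the estimators $\hat\lambda$, $\hat p$, $\hat b_{NB}$, which are defined almost surely.

**Definition 1.** For nonzero vectors $x,y$, let $\angle(x,y)=\arccos\{x^Ty/(\|x\|\|y\|)\}\in[0,\pi]$. An estimator $\hat x$ is *HDLSS consistent* for $x$ if $\angle(\hat x,x)\xrightarrow{P}0$ as $n,d\to\infty$.

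To treat both directions together, let $s\in\{1/2,1\}$ and write
$$
v=D^{-s}\alpha,\qquad \hat v=\hat D^{-s}\hat\alpha,\qquad
\phi_s=\angle(\hat v,v),\qquad
r_s=\frac{\tau\operatorname{tr}D^{1-2s}}{\|v\|^2}. \tag{2}
$$
Then $\phi_{1/2}=\angle(\hat p,\tilde p)$ and $\phi_1=\angle(\hat b_{NB},\tilde b_{NB})$. The corresponding noise-to-signal ratios are
$$
r_{1/2}=\frac{\tau d}{\alpha^TD^{-1}\alpha},\qquad
r_1=\frac{\tau\operatorname{tr}D^{-1}}{\alpha^TD^{-2}\alpha}.
$$

## 3. Consistency of the eigenvector and the direction of discrimination

For a positive sequence $C_d$ and constants $b_0,c>0$, consider the parameter spaces
$$
\Gamma=\Big\{(\mu_1,\mu_0,\Sigma):\ \alpha^TD^{-1}\alpha\ge C_d,\ \lambda_{\max}(R)\le b_0,\ \min_j\sigma_{jj}>0\Big\},
$$
$$
\Gamma^*=\Big\{(\mu_1,\mu_0,\Sigma):\ \alpha^TD^{-2}\alpha\ge C_d,\ \lambda_{\max}(R)\le b_0,\ \min_j\sigma_{jj}\ge c\Big\}.
$$
In [8] the last condition of $\Gamma^*$ is written $\min_j\sigma_{jj}>0$, and the proof there treats $1/\min_j\sigma_{jj}$ as bounded in $d$. The arbitrary constant $c$ makes this explicit. The example at the end of Section 4 shows that the theorem is false if positivity is required only for each $d$ separately.

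Write $x_+=\max(x,0)$.

**Theorem 1.** *Under Condition A, for $s\in\{1/2,1\}$,*
$$
E\big[(\cos\phi_s)_+^2\big]\ \ge\ \frac{1-6/m}{1+r_s}. \tag{3}
$$
*If, in addition, Condition B holds and $d=o(nC_d)$, then*

*(i) $\angle(\hat p,\tilde p)\xrightarrow{P}0$, uniformly over $\Gamma$;*

*(ii) $\angle(\hat b_{NB},\tilde b_{NB})\xrightarrow{P}0$, uniformly over $\Gamma^*$.*

*Both conclusions remain true when the restriction $\lambda_{\max}(R)\le b_0$ is deleted from $\Gamma$ and $\Gamma^*$.*

Parts (i) and (ii) contain Theorems 1 and 4 of [8], respectively. Those theorems also assume Cramér's condition, $\log d=o(n)$ and $n=o(d)$, none of which is needed here.

## 4. Asymptotics for the angle and the eigenvalue

This section describes what happens when $r_s$ need not tend to zero. It plays no part in the proof of Theorem 1. Let $K=\tau D^{-s}\Sigma D^{-s}$ be the covariance matrix of $D^{-s}\hat\alpha$, so that $r_s=\operatorname{tr}K/\|v\|^2$.

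**Theorem 2.** *Under Conditions A and B, if $\lambda_{\max}(K)=o(\operatorname{tr}K)$, then*
$$
\frac{\|\hat v\|^2}{\|v\|^2}=(1+r_s)(1+o_P(1)),\qquad
\phi_s=\arccos\frac1{\sqrt{1+r_s}}+o_P(1).
$$

Under these hypotheses the two sides of (3) differ by $o(1)$, and consistency holds if and only if $r_s\to0$. The geometry is that of Hall, Marron and Neeman [4]: the noise has nearly constant length and is nearly orthogonal to the signal. The situations considered in Theorems 2, 3 and 5 of [8] are special cases.

**Corollary 3.** *Assume Conditions A and B and $\lambda_{\max}(R)\le b_0$. In (i) and (iii), assume also that $d/(n_0C_d)\to\kappa>0$ and $n_1/n\to1/\xi$ with $\xi>1$.*

*(i) For parameters in $\Gamma$,*
$$
\angle(\hat p,\tilde p)=\arccos\frac1{\sqrt{1+\kappa\xi\,C_d/(\alpha^TD^{-1}\alpha)}}+o_P(1).
$$

*(ii) If $n_1/n\to\pi_1$, then*
$$
\frac{\hat\lambda}{\tilde\lambda}=\Big(1+\frac{d}{n\rho\,\alpha^TD^{-1}\alpha}\Big)(1+o_P(1)).
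$$

*(iii) Let $C_d\le\alpha^TD^{-2}\alpha\le C_d^*$, where $d/(n_0C_d^*)\to\kappa^*>0$. Let $\sigma_0^*\le1/\sigma_{jj}\le\sigma_0$ for all $j$, where $\sigma_0^*,\sigma_0$ are positive constants. Then*
$$
\arccos\frac1{\sqrt{1+\xi\sigma_0^*\kappa^*}}+o_P(1)\ \le\ \angle(\hat b_{NB},\tilde b_{NB})\ \le\ \arccos\frac1{\sqrt{1+\xi\sigma_0\kappa}}+o_P(1).
$$

Part (iii) is Theorem 5 of [8]. Part (ii) corresponds to their Theorem 3; note the factor $\rho$ in the relative bias. Part (i) gives the limit $\arccos(1/\sqrt{1+\kappa\xi})$ of their Theorem 2 exactly when $\alpha^TD^{-1}\alpha/C_d\to1$. That limit cannot hold throughout $\Gamma$, because doubling $\alpha$ keeps the parameter in $\Gamma$ and divides $r_{1/2}$ by four.

**Example.** Take $\sigma_{jj}=\alpha_j=1/j$, $R=I_d$, $C_d=d$ and $n_0=n_1=\lceil\sqrt d\,\rceil$. The variances lie in $(0,1]$, and
$$
\alpha^TD^{-2}\alpha=C_d,\qquad d=o(nC_d),\qquad \log d=o(n),\qquad n=o(d).
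$$
For $s=1$ we have $K=\tau\operatorname{diag}(1,\dots,d)$. Hence $\lambda_{\max}(K)/\operatorname{tr}K=2/(d+1)$ and $r_1=\tau(d+1)/2\to\infty$. Theorem 2 gives $\angle(\hat b_{NB},\tilde b_{NB})\xrightarrow{P}\pi/2$. Thus the constant $c$ cannot simply be omitted from $\Gamma^*$.

## 5. Discussion

The proof in [8] is the shortest earlier proof of the two-class theorem known to us; we have not compared the multi-class proofs of [7,9] in detail. Two observations account for the simplification.

First, the ratios $\hat\sigma_{jj}/\sigma_{jj}$ share one distribution and are independent of the sample means. Their effect on each expectation is therefore a single scalar factor. It does not matter that some variances are badly estimated when $d$ is very large, and this removes Bernstein's inequality and the union bound.

Second, inequality (3) involves no variance of a sum over the variables. This removes the spectral decomposition, the law of large numbers and the cross term, together with the hypothesis on $R$ that supports them. Indeed, the proof of Theorem 1 uses only the normality of each variable separately, and the dependence between variables may be arbitrary.

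The argument does rely on that normality, which is part of the model in [8]. Error probabilities and problems with more than two classes are not addressed here.

## Appendix

We use two textbook facts about a univariate normal sample of size $\nu+1$ with variance $\sigma^2$. The sample mean is independent of the unbiased sample variance $S^2$. Also $S^2/\sigma^2\sim\chi^2_\nu/\nu$, which has mean one and satisfies, for $\nu>6$,
$$
E\big[(\chi^2_\nu/\nu)^{-2}\big]=\frac1{(1-2/\nu)(1-4/\nu)}\le\frac1{1-6/\nu}. \tag{4}
$$

**Proof of Theorem 1.** Put $u=D^{-s}\hat\alpha$ and $W_j=(\hat\sigma_{jj}/\sigma_{jj})^{-s}$. Then $\hat v_j=W_ju_j$, the two factors are independent, and
$$
Eu_j=v_j,\qquad Eu_j^2=v_j^2+\tau\sigma_{jj}^{1-2s}.
$$
Each $W_j$ is distributed as $W=V^{-s}$, where $V=(V_0+V_1)/2$ with independent $V_k\sim\chi^2_{n_k-1}/(n_k-1)$. Jensen's inequality and (4) give
$$
EW\ge(EV)^{-s}=1,\qquad
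EW^2\le(EV^{-2})^s\le\Big(\frac{EV_0^{-2}+EV_1^{-2}}2\Big)^s\le\frac1{1-6/m}. \tag{5}
$$
Summing over $j$, we obtain the two expectations
$$
E[v^T\hat v]=EW\,\|v\|^2\ge\|v\|^2,\qquad
E\|\hat v\|^2=EW^2\,(1+r_s)\|v\|^2 .
$$
Since $v^T\hat v\le\|v\|\|\hat v\|(\cos\phi_s)_+$, the Cauchy–Schwarz inequality yields
$$
\|v\|^2\le\Big(E\big[\|\hat v\|(\cos\phi_s)_+\big]\Big)^2
\le\frac{(1+r_s)\|v\|^2}{1-6/m}\;E\big[(\cos\phi_s)_+^2\big],
$$
which is (3).

For $0<\varepsilon\le\pi/2$, Markov's inequality applied to $1-(\cos\phi_s)_+^2$ now gives
$$
P(\phi_s\ge\varepsilon)\le\frac{r_s+6/m}{\sin^2\varepsilon}.
$$
Under Condition B, $m\to\infty$ and $n\tau$ is bounded, so $d=o(nC_d)$ implies $\tau d/C_d\to0$. Finally, $r_{1/2}\le\tau d/C_d$ on $\Gamma$ and $r_1\le\tau d/(cC_d)$ on $\Gamma^*$, whatever the value of $\lambda_{\max}(R)$. This proves (i) and (ii). $\square$

**Proof of Theorem 2.** Keep the notation above, and put
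$$
L^2=E\|u\|^2=\|v\|^2+\operatorname{tr}K=(1+r_s)\|v\|^2,\qquad e=v/\|v\|.
$$
As $u\sim N_d(v,K)$,
$$
\operatorname{Var}(e^Tu)\le\lambda_{\max}(K),\qquad
\operatorname{Var}(\|u\|^2)=4v^TKv+2\operatorname{tr}K^2\le4\lambda_{\max}(K)L^2 .
$$
By hypothesis $\lambda_{\max}(K)=o(L^2)$, so Chebyshev's inequality gives
$$
\frac{e^Tu}{L}=\frac1{\sqrt{1+r_s}}+o_P(1),\qquad \frac{\|u\|}{L}=1+o_P(1). \tag{6}
$$
By independence and (5),
$$
E\|\hat v-u\|^2=E(W-1)^2\,L^2\le(EW^2-1)L^2\le\frac{6L^2}{m-6}.
$$
Thus $\|\hat v-u\|=o_P(L)$, and (6) also holds with $\hat v$ in place of $u$. The second relation is then the first assertion of the theorem. The quotient of the two relations is $\cos\phi_s=(1+r_s)^{-1/2}+o_P(1)$, and the second assertion follows because $\arccos$ is uniformly continuous on $[-1,1]$. $\square$

**Proof of Corollary 3.** For $s=1/2$ we have $K=\tau R$, so $\lambda_{\max}(K)/\operatorname{tr}K\le b_0/d$. For $s=1$ we have $K=\tau D^{-1/2}RD^{-1/2}$, so in (iii) this ratio is at most $b_0\sigma_0/(d\sigma_0^*)$. Theorem 2 therefore applies in every case, and it remains to evaluate $r_s$.

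In (i) and (iii),
$$
\frac{\tau d}{C_d}=\frac{n}{n_1}\cdot\frac{d}{n_0C_d}\to\xi\kappa .
$$
On $\Gamma$ this gives $r_{1/2}=\kappa\xi C_d/(\alpha^TD^{-1}\alpha)+o(1)$, which proves (i).

For (ii), take $s=1/2$ and note that $n_0n_1/n^2\to\rho$. The claim follows from
$$
\frac{\hat\lambda}{\tilde\lambda}=\frac{n_0n_1}{n^2\rho}\,\frac{\|\hat v\|^2}{\|v\|^2},\qquad
r_{1/2}=\frac{n^2}{n_0n_1}\,\frac{d}{n\,\alpha^TD^{-1}\alpha}.
$$

For (iii),
$$
\xi\sigma_0^*\kappa^*+o(1)=\frac{\sigma_0^*\tau d}{C_d^*}\le r_1\le\frac{\sigma_0\tau d}{C_d}=\xi\sigma_0\kappa+o(1),
$$
and $r\mapsto\arccos(1/\sqrt{1+r})$ is continuous and increasing. $\square$
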